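# On the exact risk of Gibbs posteriors and their variational approximations in linear classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier, Ridgway and Chopin showed that, in linear classification under a margin assumption, Gaussian variational approximations of the Gibbs posterior have excess risk $O(d\log n/n)$. Their condition on the design holds whenever the direction of the covariate has a density bounded by some $L$. We determine how far this result can be improved. The minimax risk is of order
$$\frac1n\min\Big\{d\log\frac nd,\;\; d\log\log\frac nd+\log\frac{Ln}{d}\Big\}.$$
The rate $d/n$ is thus out of reach. On the other hand, an upper bound on the density, with no smoothness, shape constraint or lower bound, removes the factor $d$ from the leading logarithm. We also find the worst-case risk of the Gibbs posterior, and of each of its Gaussian approximations, at every temperature. The original bound turns out to be sharp for the estimator it concerns, and the optimal rate in general requires a colder posterior than the original analysis allows. The main tool is a Fourier-analytic description of the classifiers that are close to a given one.

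## 1 Introduction

Given an empirical risk $r_n$, a prior $\pi$ and an inverse temperature $\lambda>0$, the Gibbs posterior is
$$\hat\rho_\lambda(\mathrm d\theta)\propto \exp[-\lambda r_n(\theta)]\,\pi(\mathrm d\theta).$$
Alquier, Ridgway and Chopin (2016), henceforth ARC, proved that its PAC-Bayesian risk bounds often carry over to variational approximations. Their first application is linear classification in $\mathbb R^d$. Under a margin assumption, and with $\lambda$ of order $n$, they obtain the rate $d\log n/n$, which they compare with a minimax rate $d/n$. The design must satisfy a Lipschitz condition, Assumption A1, for which it suffices that $X/\|X\|$ has a bounded density.

It is natural to ask whether the logarithm comes from the proof, from the estimator or from the problem. Earlier work settles two extreme cases.

For arbitrary designs, the minimax rate under bounded noise is $d\log(n/d)/n$ (Massart and Nédélec, 2006). The relative Vapnik–Chervonenkis (VC) bounds for halfspaces are also essentially tight (Kontorovich and Larsen, 2026). However, the designs of Massart and Nédélec have finite support, so A1 excludes them.

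For centred log-concave designs, the rate is $d/n$ (Balcan and Long, 2013; Zhivotovskiy, 2017). This relies on a lower bound on the density, which makes the disagreement between two classifiers comparable to their angle.

Between these cases there are general bounds in terms of a capacity or a local entropy (Giné and Koltchinskii, 2006; Bshouty, Li and Long, 2009; Zhivotovskiy and Hanneke, 2018). When the density is only bounded from above, we know of no estimate of these quantities that improves on the distribution-free rate.

Our results are as follows. Under A1 alone, the logarithm belongs to the problem, and the estimator of ARC is minimax. Under a fixed bound on the density, the minimax rate drops to
$$\frac{d\log\log(n/d)+\log(n/d)}{n},$$
and it stays there when the bound is exponential in $d$. We obtain the whole transition between the two rates as the bound grows. Finally, at inverse temperature $\lambda\gg d$, the Gibbs posterior and its Gaussian approximations all pay an additional $(d/\lambda)\log(\lambda/d)$ in the worst case. For bounded densities, the choice $\lambda\asymp n$ therefore loses a factor as large as $d$, whereas $\lambda=n\log(n/d)$ is optimal.

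Catoni (2007) removes logarithms from PAC-Bayesian bounds by localisation, assuming that the population Gibbs measure has excess risk $O(d/\lambda)$. Our example shows that a bounded density does not imply this assumption. Low temperatures have been studied in other settings by Lecué and Mendelson (2013) and Maurer (2025).

Section 2 sets the notation and the assumptions. Section 3 gives a geometric result on bounded densities and the deviation inequality that follows from it. Section 4 derives the matching risk bounds. Proofs are in the Appendix.

## 2 PAC-Bayesian framework

The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. with law $P$ on $\mathbb R^d\times\{0,1\}$. For $\theta\ne0$, let $f_\theta(x)=\mathbf 1\{\langle\theta,x\rangle\ge0\}$ and
$$R(\theta)=\mathbb P(f_\theta(X)\ne Y),\qquad r_n(\theta)=\frac1n\sum_{i=1}^n\mathbf 1\{f_\theta(X_i)\ne Y_i\},\qquad \Delta(\theta,\theta')=\mathbb P(f_\theta(X)\ne f_{\theta'}(X)).$$
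Let $\bar\theta$ be a unit vector minimising $R$, and put $\bar R=R(\bar\theta)$ and $\bar r_n=r_n(\bar\theta)$.

Throughout, $d\ge3$, $n\ge16d$ and
$$\ell=\log(n/d),$$
so that $\log\ell\ge1$. Unless stated otherwise, the symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Definition 2.1.** We consider three assumptions.

- **A1$(c)$:** $\Delta(\theta,\theta')\le c\|\theta-\theta'\|$ for all unit vectors $\theta,\theta'$.
- **Dens$(L)$:** $X\neq0$ almost surely, and $X/\|X\|$ has a density at most $L$ with respect to the uniform probability on the sphere. Dens$(\infty)$ imposes nothing.
- **MA$(C)$:** $\Delta(\theta,\bar\theta)\le C[R(\theta)-\bar R]$ for all $\theta\ne0$.

We write $\mathcal P(c,L,C)$ for the set of laws that satisfy all three.

A1 and the margin assumption MA (Tsybakov, 2004) are the hypotheses of Corollary 5.5 in ARC. Dens$(L)$ implies A1$(L/2)$, so we only consider $c\le L/2$. The choice $L=\infty$ gives the class of ARC, and the choice $c=L/2$ makes A1 redundant.

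The prior is $\pi=\mathcal N(0,\vartheta^2I_d)$, and $\mathcal K$ denotes the Kullback–Leibler divergence. Let $\mathcal F_1$ be the family of Gaussian distributions whose covariance is a positive multiple of the identity.

**Definition 2.2.** Let $\mathcal F\supset\mathcal F_1$ be a family of probability measures. We denote by $\tilde\rho_\lambda$ any measurable minimiser over $\mathcal F$ of $\mathcal K(\rho,\hat\rho_\lambda)$, or equivalently of
$$\lambda\int r_n\,\mathrm d\rho+\mathcal K(\rho,\pi).\tag{1}$$

This covers the isotropic, mean field and full covariance approximations of ARC. It also covers $\hat\rho_\lambda$ itself, by letting $\mathcal F$ contain all probability measures.

**Definition 2.3.** We set
$$D=\min\{d\ell,\;d\log\ell+\ell+\log L\},\qquad \psi(\lambda)=\min\Big\{1,\;\frac d\lambda\log\Big(e+\frac{c\lambda}{d}\Big)\Big\}.$$

Note that $D\ge\max(d,\log n)$.

## 3 General results

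This section uses only Dens$(L)$, and $\bar\theta$ may be any fixed unit vector.

### 3.1 Exceptional directions

A bounded density may vanish on large sets and oscillate at all scales. A classifier can then be close to $\bar\theta$ for $\Delta$ while being far from it in angle. It can also be unstable, because a thin layer of mass lies just beyond its boundary. The next result shows that such instability only occurs near a limited set of directions.

**Proposition 3.1.** *Assume Dens$(L)$ with $L<\infty$, and normalise $\|X\|=\sqrt d$. There is a finite non-empty set $E$ of unit vectors, with*
$$\log|E|\lesssim d\log\ell+\ell+\log L,$$
*such that every unit vector $\theta$ satisfies*
$$\mathbb P\Big(|\langle\theta,X\rangle|\le\frac{s(\theta)}{K_0\ell^4}\Big)\le\frac{\Delta(\theta,\bar\theta)}{\ell^2}+\frac dn,\qquad\text{where } s(\theta)=\max\Big\{\operatorname{dist}(\theta,E),\frac d{Ln}\Big\}.$$
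*Here $K_0\geq 1$ is a universal constant.*

The proof has two steps. First, the frequencies at which the Fourier transform of a bounded density is not small can be covered by few balls of radius 2. The set $E$ consists of the directions of their centres. This is a large-values argument in the spirit of Montgomery (1971) and Chang (2002). The sharp Hausdorff–Young inequality is what gives the right dependence on $d$ and $L$.

Second, away from $E$, the one-dimensional marginals are nearly band-limited. They are then locally close to polynomials of degree $O(\ell)$, and such a polynomial cannot rise abruptly at the end of an interval on which it is small.

### 3.2 A uniform deviation bound

**Theorem 3.2.** *Assume Dens$(L)$. Let $\varepsilon\in(0,1)$ and $H=D+\log(1/\varepsilon)$. With probability at least $1-\varepsilon$, simultaneously for all $\theta\neq0$,*
$$\big|[R(\theta)-\bar R]-[r_n(\theta)-\bar r_n]\big|\lesssim\sqrt{\frac{\Delta(\theta,\bar\theta)H}{n}}+\frac Hn .$$

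This is the relative VC inequality with $d\log(n/d)$ replaced by $D$. The proof is PAC-Bayesian, with an auxiliary prior spread over all scales around $E$. That prior depends on $P$ and serves only in the analysis. We remove the randomisation as in the margin bounds of Langford and Shawe-Taylor (2002) and McAllester (2003), with Proposition 3.1 in place of a geometric margin.

**Remark 3.1.** Suppose that $X$ takes values in $[-1,1]^d$ and has a Lebesgue density at most $b^d$. Then Dens$(L)$ holds with $L=(b\sqrt{2\pi e})^d$. For fixed $b$, this gives $D\lesssim d\log\ell+\ell$, whatever the dependence between the coordinates.

## 4 Application to classification

In this section we assume that $n/d$ exceeds a universal constant, and that
$$1\le c<\infty,\qquad 2c\le L\le\infty,\qquad 2\le C\le(n/d)^{1/4}.$$
We write $\mathcal P=\mathcal P(c,L,C)$.

### 4.1 The minimax risk

**Theorem 4.1.** *We have*
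$$\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\big[R(\hat f)-\bar R\big]\asymp\frac{CD}{n},$$
*where the infimum runs over all classifiers built from the sample, including randomised and non-linear ones. Any minimiser of $r_n$ attains this rate.*

The lower bound needs only independent label flips. Each term of $D$ has its own design: a Gaussian tail gives $d\log\ell$, clusters on one circle give $\ell$, and clusters on about $d/2$ circles give $\min(d\ell,\log L)$. The first two terms mirror the contrast between the convex hulls of Gaussian points and of uniform points in a disc (Rényi and Sulanke, 1963). The use of points in convex position follows Massart and Nédélec (2006).

### 4.2 The risk at a given temperature

We start with an example in which the sample size plays no role.

**Proposition 4.2.** *For every $\lambda>0$, there is a law $P\in\mathcal P(c,2c,1)$ with $\bar R=0$ such that, for every sample size, every $\vartheta$ and every $\mathcal F\supset\mathcal F_1$,*
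$$\mathbb E\int R\,\mathrm d\tilde\rho_\lambda\gtrsim\psi(\lambda).$$

In this example the risk has a narrow well surrounded by a wide plateau, and the prior volume of the plateau outweighs the depth of the well. The next theorem shows that there is no other obstruction.

**Theorem 4.3.** *For every $\lambda>0$, every $\vartheta>0$ and every $\mathcal F\supset\mathcal F_1$,*
$$S(\lambda):=\sup_{P\in\mathcal P}\mathbb E\Big[\int R\,\mathrm d\tilde\rho_\lambda-\bar R\Big]\asymp\frac{CD}{n}+\psi(\lambda).$$

In particular, the isotropic Gaussian approximation and the exact Gibbs posterior have the same worst-case risk at every temperature, up to universal constants.

**Corollary 4.4.** *Fix $c$ and $C$, and let the constants depend on them.*

1. *For $\lambda=2n/(C+2)$, the choice in Corollary 5.5 of ARC, $S(\lambda)\asymp d\ell/n$ for every $L$. Moreover, $S(\lambda)\gtrsim d\ell/n$ for all $\lambda\le n$.*
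2. *For $\lambda=\sqrt{nd}$, the choice in Corollary 5.4 of ARC, $S(\lambda)\asymp \ell\sqrt{d/n}$.*
3. *$S(\lambda)$ is of the minimax order if and only if $\lambda\gtrsim nd\ell/D$. In particular, $\lambda=n\ell$ is optimal for every $L$.*

So both corollaries of ARC need their logarithmic factor. When $L=\infty$, the estimator in item 1 is minimax. When $L$ is fixed, it misses the minimax rate by a factor of order $\min(d,\ell/\log\ell)$. Their Bernstein-type bound (Theorem 4.3 in ARC) requires $\lambda<2n/(C+1)$ in this setting, so no temperature that it covers avoids this loss.

## 5 Discussion

On the classes considered here, a variational family larger than $\mathcal F_1$ brings no gain in the worst case. A lower temperature does, provided the design has a bounded density. For fixed $d$ and $L$ and large $n$, the risk falls from $d\log n/n$ to $\log n/n$, with a constant that does not depend on $d$.

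Our results concern the risk integrated under the global minimiser of (1). They do not address the cost of finding that minimiser. The minimax lower bound needs noisy labels, since without noise the rate $d/n$ is achievable for every design (Haussler, Littlestone and Warmuth, 1994). Theorem 3.2 also yields upper bounds under margin assumptions with other exponents, and we do not know whether those bounds are sharp.

## A Proofs

### A.1 Preliminary remarks

The risks are invariant under rescaling of $\theta$, so we take $\vartheta=1$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and $\Phi$ the standard normal distribution function. If the law of $X$ is at most $L\gamma$, then Dens$(L)$ and A1$(L/2)$ hold.

We use the following elementary facts without further comment.

- For non-zero $x,y$, we have $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$.
- On the unit sphere of $\mathbb R^k$, a cap of acute angular radius $a$ has probability at most $(\sin a)^{k-1}$.
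- For $t,a\ge0$, we have $2\Phi(-t)\le e^{-t^2/2}$ and $\Phi(-t-a)\le e^{-ta}\Phi(-t)$.
- If $\tau^2\le1/2$, then $\mathcal N(a,\tau^2)\le\tau^{-1}e^{a^2}\mathcal N(0,1)$ as measures.

For $0<\sigma\le1$, the distribution $q_\sigma=\mathcal N(\sqrt d\,\bar\theta,\sigma^2I_d)$ satisfies
$$\mathcal K(q_\sigma,\pi)\le d/2+d\log(1/\sigma).\tag{2}$$

Let $P_n$ be the empirical measure, and put
$$g_\theta(x,y)=\mathbf 1\{f_\theta(x)\ne y\}-\mathbf 1\{f_{\bar\theta}(x)\ne y\}.$$
Then $Pg_\theta=R(\theta)-\bar R$, $P_ng_\theta=r_n(\theta)-\bar r_n$ and $Pg_\theta^2=\Delta(\theta,\bar\theta)$. We need three known inequalities.

*Sharp Hausdorff–Young inequality* (Beckner, 1975). Let $\hat F(x)=\int_{\mathbb R^d} e^{i\langle\xi,x\rangle}F(\xi)\,\mathrm d\xi$, $p\ge2$ and $p'=p/(p-1)$. Then
$$\int|\hat F|^p\,\mathrm dx\le(2\pi)^d\Big(\frac{(p')^{p-1}}p\Big)^{d/2}\|F\|_{p'}^p\le(2\pi)^d\Big(\frac ep\Big)^{d/2}\|F\|_{p'}^p.\tag{3}$$

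*Relative VC inequality* (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Consider a class of sets with at most $N$ traces on any $2n$ points, and let $V=\log(8N/\varepsilon)$. With probability at least $1-\varepsilon$, every set $A$ of the class satisfies $|P_n(A)-P(A)|\lesssim\sqrt{P(A)V/n}+V/n$.

For the sets $\{f_\theta(x)\ne y,\ f_{\theta'}(x)=y\}$, Sauer's lemma gives $N\le(2en/d)^{2d}$. Hence, with probability at least $1-\varepsilon$, for all $\theta,\theta'$,
$$|(P_n-P)(g_\theta-g_{\theta'})|\lesssim\sqrt{\frac{\Delta(\theta,\theta')V}n}+\frac Vn,\qquad V\lesssim d\ell+\log\frac1\varepsilon.\tag{4}$$

*PAC-Bayesian Bernstein inequality.* Let $(h_\omega)$ be functions with values in $[-1,1]$, and let $\Pi$ be a probability on the indices that does not depend on the sample. With probability at least $1-\varepsilon$, for every probability $\nu$,
$$\Big|\int(P_n-P)h_\omega\,\mathrm d\nu\Big|\lesssim\sqrt{\frac Jn\int Ph_\omega^2\,\mathrm d\nu}+\frac Jn,\qquad J=\mathcal K(\nu,\Pi)+\log\frac{2n}\varepsilon.\tag{5}$$

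We recall the standard argument. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E\exp\{nt(P_n-P)h_\omega-nt^2Ph_\omega^2\}\le1$ for $|t|\le1$. Integrate with respect to $\Pi$, then apply Markov's inequality, the Donsker–Varadhan formula and a union bound. This bounds the left-hand side of (5) by $t\int Ph_\omega^2\,\mathrm d\nu+J/(nt)$ for all $t\in\{1/n,2/n,\dots,1\}$. Optimising over $t$ gives (5).

### A.2 Proof of Proposition 3.1

Let $B$ be the centred ball of radius $\sqrt d$.

**Lemma A.1.** *Let $Q$ be a probability on $B$ with density at most $L/\operatorname{vol}(B)$, and let $\hat Q(\xi)=\int e^{i\langle\xi,x\rangle}Q(\mathrm dx)$. Let $0<\eta\le1/2$ and $b=\log(2/\eta)$. Then $\{\xi:|\hat Q(\xi)|\ge\eta\}$ is covered by $M$ balls of radius 2, where*
$$\log M\le\log L+2b+2d+\frac d2\log b.$$

*Proof.* Let $\xi_1,\dots,\xi_M$ be points of this set at mutual distances at least 2. It suffices to bound $M$, since a maximal such family gives a cover.

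Choose complex numbers $a_j$ of modulus one with $a_j\hat Q(\xi_j)=|\hat Q(\xi_j)|$. The function $T(x)=M^{-1}\sum_ja_je^{i\langle\xi_j,x\rangle}$ then satisfies $\int|T|\,\mathrm dQ\ge\eta$.

Let $v$ be the volume of the unit ball, and put
$$F(\xi)=\frac1{Mv}\sum_ja_j\mathbf 1\{\|\xi-\xi_j\|<1\}.$$
The balls are disjoint, so $\|F\|_{p'}^p=1/(Mv)$. Moreover $\hat F(x)=T(x)\,\mathbb E\cos\langle U,x\rangle$, where $U$ is uniform on the unit ball. For $x\in B$,
$$\mathbb E\cos\langle U,x\rangle\ge1-\frac{\|x\|^2}{2(d+2)}\ge\frac12.$$
By Jensen's inequality and (3), for every $p\ge2$,
$$\Big(\frac\eta2\Big)^p\le\int|\hat F|^p\,\mathrm dQ\le\frac L{v\,d^{d/2}}\,(2\pi)^d\Big(\frac ep\Big)^{d/2}\frac1{Mv}.$$
The unit ball contains a cube of side $2/\sqrt d$, so $v\ge(2/\sqrt d)^d$. Therefore
$$M\le L\,e^{pb}\,(\pi/2)^d\,(ed/p)^{d/2}.$$
Take $p=\max(2,d/b)$. Then $pb\le2b+d$ and $d/p\le b$, which gives the claim. $\square$

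**Lemma A.2.** *Let $m\ge4$ be an integer, $\eta=2^{-m}$ and $T>0$. Let $Z$ be a real random variable with $|\mathbb Ee^{i\omega Z}|\le\eta$ for all $|\omega|>T$. Then, for $0<\delta\le1$,*
$$\mathbb P\Big(|Z|\le\frac\delta{22m^2T}\Big)\le\delta\,\mathbb P(Z<0)+15m^2\eta.$$

*Proof.* Put $w=\delta/(22m^2T)$, $\chi(x)=(2-|x|/w)_+$ and $F(t)=\mathbb E\chi(t-Z)$. Then
$$\mathbb P(|Z|\le w)\le F(0),\qquad\int_{-\infty}^{-2w}F(t)\,\mathrm dt\le4w\,\mathbb P(Z<0).\tag{6}$$
The second inequality holds because $\int\chi=4w$, and $\chi(t-Z)=0$ when $t\le-2w$ and $Z\ge0$.

The triangular function $\chi$ has a non-negative Fourier transform. Thus $\chi(x)=\int e^{i\omega x}\mu(\mathrm d\omega)$ for a positive measure $\mu$ of mass $\chi(0)=2$, and
$$F(t)=\int e^{i\omega t}\,\mathbb Ee^{-i\omega Z}\,\mu(\mathrm d\omega).$$
Discard the frequencies $|\omega|>T$. In the remaining integral, replace $e^{i\omega t}$ by its Taylor polynomial of degree $m-1$. This gives a polynomial $p$ of degree less than $m$ such that
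$$|F(t)-p(t)|\le2\eta+2/m!\le4\eta\qquad\text{for }|t|\le1/T.\tag{7}$$

Let $I=[-1/T,-2w]$, which has length $|I|\ge1/(2T)$. Let $A$ be the increasing affine map from $I$ onto $[-1,1]$. Expanding $p$ in the Legendre polynomials $\phi_j$ gives
$$p(0)=\frac1{|I|}\int_I\sum_{j<m}(2j+1)\,\phi_j(A(0))\,\phi_j(A(t))\,p(t)\,\mathrm dt.$$
We have $|\phi_j|\le1$ on $[-1,1]$, and $0\le\phi_j(\cosh a)\le e^{ja}$ for $a\ge0$ by Laplace's integral formula. Also
$$1\le A(0)=1+\frac{4w}{|I|}\le1+8wT\le1+\frac1{2m^2}\le\cosh\frac1m.$$
Hence $|p(0)|\le em^2|I|^{-1}\int_I|p|$. Combining this with (6) and (7), we get
$$F(0)\le em^2\big[8wT\,\mathbb P(Z<0)+4\eta\big]+4\eta.$$
Since $8e\le22$ and $4(e+1)\le15$, the lemma follows. $\square$

*Proof of Proposition 3.1.* Put $u=d/n$. Let $U$ be uniform on the unit ball and independent of $X$, and let $Q$ be the law of
$$X'=\operatorname{sign}(\langle\bar\theta,X\rangle)\,\|U\|\,X.$$
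Then $Q$ is supported on $B$ and has density at most $2L/\operatorname{vol}(B)$. For every unit vector $\theta$,
$$\mathbb P(\langle\theta,X'\rangle<0)=\Delta(\theta,\bar\theta),\qquad|\langle\theta,X'\rangle|\le|\langle\theta,X\rangle|.$$

Let $m$ be the least integer with $2^{m/2}\ge75/u$, and let $\eta=2^{-m}$. Then $4\le m\lesssim\ell$. Since $m^2\le5\cdot2^{m/2}$, we also have $15m^2\eta\le u$.

Apply Lemma A.1 to $Q$, with $2L$ in place of $L$. Let $E$ consist of $\bar\theta$ and the directions of the non-zero centres $\xi_j$. The bound on $\log|E|$ follows.

Suppose that $\omega>2$ and $|\hat Q(\omega\theta)|\ge\eta$. Then $\|\omega\theta-\xi_j\|\le2$ for some $j$. This forces $\xi_j\ne0$ and $\operatorname{dist}(\theta,E)\le4/\omega$. As $|\hat Q|$ is even, Lemma A.2 applies for $\theta\notin E$ to $Z=\langle\theta,X'\rangle$, with $T=4/\operatorname{dist}(\theta,E)\ge2$. Taking $\delta=\ell^{-2}$, we obtain
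$$\mathbb P\Big(|\langle\theta,X\rangle|\le\frac{\operatorname{dist}(\theta,E)}{88m^2\ell^2}\Big)\le\frac{\Delta(\theta,\bar\theta)}{\ell^2}+u.$$
This proves the claim when $\operatorname{dist}(\theta,E)\ge u/L$.

Otherwise $s(\theta)=u/L$. For $d\ge3$, a coordinate of a uniform point on the sphere of radius $\sqrt d$ has density at most $1/2$. Hence $\mathbb P(|\langle\theta,X\rangle|\le u/L)\le u$, and the claim holds again. $\square$

### A.3 Proof of Theorem 3.2

If $D=d\ell$, the result is (4) with $\theta'=\bar\theta$. So assume that $D=d\log\ell+\ell+\log L$. Normalise $\|X\|=\sqrt d$, put $u=d/n\le H/n$, and take $E$ from Proposition 3.1.

*An auxiliary prior.* Let $\mathcal A$ be the set of powers of 2 in $[u/(2L),1]$. For $\alpha\in\mathcal A$, put
$$w_\alpha=\frac{\alpha}{3K_0\ell^4},\qquad\beta_\alpha=\frac{w_\alpha}{\sqrt{2\ell}}.$$
Define a prior $\Pi$ on pairs $(\alpha,\theta')$ by drawing $\alpha$ uniformly in $\mathcal A$, drawing $v$ uniformly in $E$, and then drawing $\theta'\sim\mathcal N(v,\alpha^2I_d/d)$.

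We apply (4) once and (5) twice, each at level $\varepsilon/3$. The two families used in (5) are $g_{\theta'}$ and
$$h_{\alpha,\theta'}(x)=\mathbf 1\{|\langle\theta',x\rangle|\le2w_\alpha\}.$$
The rest of the proof takes place on the event where all three inequalities hold.

Fix a unit vector $\theta$ and write $\Delta=\Delta(\theta,\bar\theta)$. Choose $\alpha\in\mathcal A$ with $\alpha\le s(\theta)\le2\alpha$. Let $\nu$ be the law of $(\alpha,\theta')$, with this fixed $\alpha$ and $\theta'\sim\mathcal N(\theta,\beta_\alpha^2I_d/d)$. Some $v\in E$ lies within $2\alpha$ of $\theta$, so
$$\mathcal K(\nu,\Pi)\le\log(|\mathcal A||E|)+d\log(\alpha/\beta_\alpha)+2d\lesssim D.$$
Thus $J\lesssim H$ in (5).

*The effect of the perturbation.* For $\|x\|=\sqrt d$, the variable $\langle\theta'-\theta,x\rangle$ has law $\mathcal N(0,\beta_\alpha^2)$ under $\nu$. Its absolute value exceeds $w_\alpha$ with probability at most $e^{-\ell}=u$. Writing $\Sigma(w)=\{x:|\langle\theta,x\rangle|\le w\}$, we therefore have, pointwise,
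$$\tfrac12\mathbf 1_{\Sigma(w_\alpha)}\le\int h_{\alpha,\theta'}\,\mathrm d\nu\le\mathbf 1_{\Sigma(3w_\alpha)}+u,\qquad\int|g_\theta-g_{\theta'}|\,\mathrm d\nu\le\mathbf 1_{\Sigma(w_\alpha)}+u.$$
Proposition 3.1 gives $P(\Sigma(3w_\alpha))\le\Delta/\ell^2+u$. Then (5), applied to $h$, gives $P_n(\Sigma(w_\alpha))\lesssim\Delta/\ell^2+H/n$. Consequently,
$$\int\Delta(\theta,\theta')\,\mathrm d\nu\le\frac\Delta{\ell^2}+2u,\qquad\int P_n|g_\theta-g_{\theta'}|\,\mathrm d\nu\lesssim\frac\Delta{\ell^2}+\frac Hn.\tag{8}$$

*Conclusion.* Write
$$(P_n-P)g_\theta=\int(P_n-P)g_{\theta'}\,\mathrm d\nu+\int(P_n-P)(g_\theta-g_{\theta'})\,\mathrm d\nu.$$
By (8) and the triangle inequality, $\int Pg_{\theta'}^2\,\mathrm d\nu\le2\Delta+2u$. So (5) bounds the absolute value of the first term by a constant times $\sqrt{\Delta H/n}+H/n$.

For the second term there are two cases. If $\Delta\le\ell^2H/n$, then (8) bounds its absolute value by a constant times $H/n$.

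If $\Delta>\ell^2H/n$, then $\int\Delta(\theta,\theta')\,\mathrm d\nu\le3\Delta/\ell^2$. We use (4), in which $V\lesssim\ell H$, and Jensen's inequality. The absolute value of the second term is at most a constant times
$$\sqrt{\frac{\Delta H}{\ell n}}+\frac{\ell H}n\le2\sqrt{\frac{\Delta H}n}.\qquad\square$$

### A.4 Proofs of the upper bounds in Section 4

Let $W=\sup_\theta(Pg_\theta-2P_ng_\theta)$, which is non-negative. Insert $\Delta(\theta,\bar\theta)\le C\,Pg_\theta$ in Theorem 3.2, and use the arithmetic–geometric mean inequality to absorb $Pg_\theta/2$. This gives $W\lesssim C[D+\log(1/\varepsilon)]/n$ with probability at least $1-\varepsilon$. Hence
$$\mathbb EW\lesssim CD/n.$$
A minimiser of $r_n$ has $P_ng_\theta\le0$, so its excess risk is at most $W$. This is the upper bound in Theorem 4.1.

For Theorem 4.3, compare $\tilde\rho_\lambda$ with $q_\sigma\in\mathcal F_1$ in (1), and drop the non-negative term $\mathcal K(\tilde\rho_\lambda,\pi)$:
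$$\int Pg_\theta\,\mathrm d\tilde\rho_\lambda\le W+2\int P_ng_\theta\,\mathrm d\tilde\rho_\lambda\le W+2\int P_ng_\theta\,\mathrm dq_\sigma+\frac2\lambda\mathcal K(q_\sigma,\pi).$$
By A1$(c)$,
$$\mathbb E\int P_ng_\theta\,\mathrm dq_\sigma\le\int\Delta(\theta,\bar\theta)\,\mathrm dq_\sigma\le\frac{2c}{\sqrt d}\int\|\theta-\sqrt d\,\bar\theta\|\,\mathrm dq_\sigma\le2c\sigma.$$
Take $\sigma=1/(e+c\lambda/d)$ and use (2). Since the excess risk is also at most 1, we obtain $S(\lambda)\lesssim CD/n+\psi(\lambda)$. $\square$

### A.5 Proof of the lower bound in Theorem 4.1

Let $\mu_0$ be $\gamma$ conditioned on $|x_1|\ge1/2$. This event has probability greater than $3/5$, so $\mu_0\le\frac53\gamma$.

**Lemma A.3.** *There is a universal $u_0>0$ with the following property. For $2\le L\le\infty$ and $0<u\le u_0$, there are a design satisfying A1$(1)$ and Dens$(L)$, and vectors $\theta_1,\dots,\theta_M$ with $M\ge16$, such that*
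$$u/16\le\Delta(\theta_j,\theta_{j'})\le u\quad\text{for } j\ne j',$$
$$\log M\gtrsim\min\Big\{d\log\frac1u,\;d\log\log\frac1u+\log\frac1u+\log L\Big\}.$$

*Proof.* Every smallness condition on $u$ below is independent of $d$ and $L$.

*A common scheme.* Suppose that we have a random vector $Z=(Z_1,Z')\in\mathbb R\times\mathbb R^{d-1}$, unit vectors $v_j\in\mathbb R^{d-1}$ and a number $p\ge\sqrt u$, such that the events $A_j=\{\langle v_j,Z'\rangle>Z_1\}$ satisfy
$$\mathbb P(A_j)\le p,\qquad\mathbb P(A_j\triangle A_{j'})\ge p/4\quad(j\ne j').\tag{9}$$
Put $s=u^{1/8}$ and $\delta=u/(4p)$, so that $\delta/s\le u^{3/8}/4$. Let $\nu$ be the law of $(sZ_1,Z')$. We take
$$X\sim(1-\delta)\mu_0+\delta\nu,\qquad\theta_j=(1,-sv_j).$$

Under $\nu$, the classifier $f_{\theta_j}$ vanishes exactly on $A_j$. Under $\mu_0$, it differs from $f_{e_1}$ with probability at most $e^{-1/(8s^2)}\le u/4$. Thus
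$$\frac u{16}=\frac{\delta p}4\le\Delta(\theta_j,\theta_{j'})\le2\delta p+\frac u2=u.$$
If $\delta\nu\le(L/6)\gamma$, the design satisfies Dens$(L)$. In particular, if $\delta\nu\le\gamma/3$, it satisfies Dens$(2)$ and hence A1$(1)$.

*A Gaussian tail.* Let $G=(G_1,G')\sim\gamma$. Define $t$ by $\Phi(-t)=p=\sqrt u$, so that $t^2\asymp\log(1/u)$. Take $Z=(\sqrt2\,t+G_1,G')$, and let $(v_j)$ be a maximal $4/t$-separated subset of the unit sphere of $\mathbb R^{d-1}$. The bound on caps gives $M\ge(t/4)^{d-2}$.

Here $A_j=\{N_j>t\}$, where $N_j=(\langle v_j,G'\rangle-G_1)/\sqrt2$ is standard normal. For $j\ne j'$, the variance of $(N_j+N_{j'})/2$ is $1-\|v_j-v_{j'}\|^2/8\le1-2/t^2$. Therefore
$$\mathbb P(A_j\cap A_{j'})\le\Phi(-t-1/t)\le p/e,$$
and (9) holds. Also $\delta\nu\le(\delta/s)e^{2s^2t^2}\gamma\le\gamma/3$. This design is admissible for every $L\ge2$, and
$$\log M\gtrsim d\log\log(1/u).\tag{10}$$

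*Clusters on circles.* Let $d'\in\{3,d\}$ and $k=\lfloor(d'-1)/2\rfloor\ge d'/4$. Let $N$ be an integer with $1024\le N\le u^{-1/40}$, and put $\sigma=N^{-3}$. Let $w_1,\dots,w_N$ be equally spaced on the unit circle.

Draw $(a,b)$ uniformly in $\{1,\dots,N\}\times\{1,\dots,k\}$. Let $V\in(\mathbb R^2)^k$ equal $\sqrt k\,w_a$ in block $b$ and zero in the other blocks. Vectors are padded with zeros where needed. The first $d'$ coordinates of $Z$ are
$$(1-4N^{-2},\,V)+\sigma G,$$
where $G$ is an independent standard Gaussian vector. The remaining coordinates are independent standard Gaussians.

To a word $z\in\{1,\dots,N\}^k$, associate the unit vector $v_z=k^{-1/2}(w_{z_1},\dots,w_{z_k})$. Then $\langle v_z,V\rangle=1$ if $a=z_b$, and $\langle v_z,V\rangle\le1-8N^{-2}$ otherwise. The Gaussian noise in $\langle v_z,Z'\rangle-Z_1$ has variance $2\sigma^2$. Hence $A_z$ differs from $\{a=z_b\}$ by an event of probability at most $e^{-4N^2}\le1/(4N)$.

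It follows that (9) holds with $p=2/N$ for any set of words at mutual Hamming distances at least $k/2$. A Hamming ball of radius $k/2$ contains at most $2^kN^{k/2}$ words. A greedy choice therefore gives
$$M\ge(\sqrt N/2)^k\ge16,\qquad\log M\gtrsim d'\log N.$$
Comparing the Gaussian components of $\nu$ with $\gamma$, coordinate by coordinate, we get
$$\delta\nu\le(\delta/s)\,\sigma^{-d'}e^{1+k}\,\gamma\le u^{3/8}N^{4d'}\gamma.$$

First take $d'=3$ and $N=\lfloor u^{-1/40}\rfloor$. Then $\delta\nu\le u^{3/40}\gamma\le\gamma/3$, so the design is admissible for every $L\geq2$, and
$$\log M\gtrsim\log(1/u).\tag{11}$$

Next suppose that $L^{1/(4d)}\ge1024$. Take $d'=d$ and $N=\lfloor\min(u^{-1/40},L^{1/(4d)})\rfloor$. Then Dens$(L)$ holds, and
$$\log M\gtrsim\min\{d\log(1/u),\log L\}.\tag{12}$$

We must check A1$(1)$ for this last design. Under $\nu$, we can write $X=X_0+\tau\tilde G$, with $\tau=s\sigma$ and $\tilde G\sim\gamma$ independent of $X_0$. Also $\mathbb E_\nu\langle v,X\rangle^2\le2$ for every unit vector $v$, because $\mathbb EV=0$ and $\mathbb EVV^\top=I_{2k}/2$.

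Let $\theta,v$ be orthonormal, and let $\theta'=\theta\cos\alpha+v\sin\alpha$ with $\alpha$ acute. If $f_\theta(X)\ne f_{\theta'}(X)$, then $|\langle\theta,X\rangle|\le|\langle v,X\rangle|\tan\alpha$. Given $X_0$ and $\langle v,\tilde G\rangle$, the variable $\langle\theta,X\rangle$ is Gaussian with variance $\tau^2$. The disagreement probability under $\nu$ is thus at most $2\tan\alpha/(\tau\sqrt\pi)$.

Splitting an arbitrary arc into short arcs gives the bound $2\|\theta-\theta'\|/\tau$ for all unit vectors $\theta,\theta'$. The design therefore satisfies A1 with constant
$$\frac56+\frac{2\delta}{\tau}\le\frac56+u^{3/8}N^3\le1.$$

If instead $L^{1/(4d)}<1024$, then $\log L\lesssim d$, and (10) already implies (12). The best of the designs behind (10), (11) and (12) proves the lemma. $\square$

*Proof of the lower bound.* Let $u=\kappa C^2D/n$, with $\kappa\in(0,1]$ to be chosen. Since $C^2\le\sqrt{n/d}$ and $D\le d\ell$, we have, for $n/d$ large enough,
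$$u\le\ell e^{-\ell/2}\le e^{-\ell/3}\le u_0.$$
Lemma A.3 then gives $\log M\ge\kappa_1D$, where $\kappa_1\in(0,1]$ is universal and does not depend on $\kappa$. Choose $\kappa=\kappa_1/16$.

Under $P^{(j)}$, let $X$ follow the design of the lemma. Let $Y$ be $f_{\theta_j}(X)$, flipped independently with probability $(1-1/C)/2$. Any classifier $f$ then has excess risk $\mathbb P(f(X)\ne f_{\theta_j}(X))/C$. In particular, $P^{(j)}\in\mathcal P$. As $C\ge2$,
$$n\,\mathcal K(P^{(j)},P^{(j')})=\frac{n\Delta(\theta_j,\theta_{j'})}C\log\frac{C+1}{C-1}\le\frac{4nu}{C^2}\le\frac{\log M}4.$$
By Fano's inequality, any test of the index $j$ has average error probability at least $1-1/4-\log2/\log M\ge1/2$.

Given $\hat f$, consider the test that selects the $f_{\theta_j}$ closest to $\hat f$ in disagreement probability. When this test errs, $\hat f$ is at distance at least $u/32$ from the true classifier. For some $j$, the expected excess risk is therefore at least $u/(64C)=\kappa CD/(64n)$. $\square$

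### A.6 Proofs of Subsection 4.2

*Proof of Proposition 4.2.* Let $h=\kappa\psi(\lambda)$, where $\kappa\le1/8$ is a small universal constant. Under $\mu_1$, let $x_1$ be uniform on $[0,2h/c]$ and let the other coordinates be independent standard Gaussians. Take
$$X\sim(1-h)\mu_0+h\mu_1,\qquad Y=f_{e_1}(X).$$
The two components have disjoint supports, and $h\mu_1\le2c\gamma$. So the design is at most $2c\gamma$. Thus $P\in\mathcal P(c,2c,1)$, with $\bar\theta=e_1$ and $\bar R=0$.

Write $\theta=(\theta_1,\theta_\perp)$, put $a=\log(c/h)$, and consider the cone
$$A=\{\theta:\ \theta_1>0,\ \|\theta_\perp\|<(h/c)\|\theta\|\}.$$
Its prior mass is at most $e^{-(d-1)a}$.

Let $\theta\notin A$. If $\theta_1\le0$, the error of $f_\theta$ under $\mu_1$ is at least $1/2$. Otherwise, its error given $x_1$ is $\Phi(-\theta_1x_1/\|\theta_\perp\|)\ge\Phi(-2)$. Hence
$$R(\theta)\ge\Phi(-2)\,h\qquad\text{for all }\theta\notin A.\tag{13}$$

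Now take $\sigma=h^{1/8}$ and $\theta=\sqrt d\,e_1+\sigma G\sim q_\sigma$. An error on $X\sim\mu_0$ requires $\sigma|\langle G,X\rangle|\ge\sqrt d/2$. Since $\mathbb E\langle G,X\rangle^8\lesssim d^4$, Markov's inequality gives $\int R\,\mathrm dq_\sigma\le K_1h$ for a universal $K_1$. Compare $\tilde\rho_\lambda$ with $q_\sigma$ in (1), and use $r_n\ge0$ and (2):
$$\mathbb E\,\mathcal K(\tilde\rho_\lambda,\pi)\le K_1\lambda h+\frac d2+\frac d8\log\frac1h.$$

Put $y=c\lambda/d$. By the definition of $h$,
$$\frac ch\ge\frac1\kappa\max\Big\{1,\frac y{\log(e+y)}\Big\}\ge\sqrt{e+y}.$$
Thus $\lambda h\le\kappa d\log(e+y)\le2\kappa da$. We also have $a\ge\log(1/h)\ge\log(1/\kappa)$. For $\kappa$ small enough, it follows that
$$\mathbb E\,\mathcal K(\tilde\rho_\lambda,\pi)+\log2\le2K_1\kappa da+d+\frac{da}8\le\frac{da}3.$$

The data processing inequality gives $\tilde\rho_\lambda(A)\log(1/\pi(A))\le\mathcal K(\tilde\rho_\lambda,\pi)+\log2$. As $d-1\ge2d/3$, we get $\mathbb E\tilde\rho_\lambda(A)\le1/2$. By (13),
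$$\mathbb E\int R\,\mathrm d\tilde\rho_\lambda\ge\Phi(-2)\,h/2\gtrsim\psi(\lambda).\qquad\square$$

*Proof of Theorem 4.3.* The upper bound was proved in Section A.4. A draw from $\tilde\rho_\lambda$ is a randomised classifier, so Theorem 4.1 gives $S(\lambda)\gtrsim CD/n$. Proposition 4.2 gives $S(\lambda)\gtrsim\psi(\lambda)$, because $\mathcal P(c,2c,1)\subset\mathcal P$. $\square$

*Proof of Corollary 4.4.* Items 1 and 2 follow by evaluating $\psi$, which is non-increasing, and using $D\le d\ell$. For item 3, the bounds $d\le D\le d\ell$ give $\log(n/D)\asymp\ell$. Therefore $\psi(\lambda)\lesssim D/n$ if and only if $\lambda/d\gtrsim(n/D)\,\ell$. $\square$
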